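\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\mathrm{Sym}}

\begin{document}

\title{Non-identifiable directions of $k$-DPPs:\\ a short proof via odds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the dimension theorem of Hino and Yano for
determinantal point processes of fixed size $k$ on $N$ items. At every
positive definite kernel, the theorem describes the directions in which
the score vanishes, and bounds the dimension of this space from below by
$N(N+1)/2-\binom Nk+1$. Our proof differentiates the odds of one subset
against another. The normalizing constant cancels, leaving
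$\binom Nk-1$ linear equations in the entries of the direction. These
equations are the description, and counting them gives the bound.
\end{abstract}

% =====================================================================
\section{Introduction}
% =====================================================================

A determinantal point process (DPP~\cite{KT12}) draws a subset of a
finite set with probability proportional to a principal minor of a
kernel matrix. When the size of the subset is prescribed, the resulting
model is the $k$-DPP~\cite{KT11}. Different kernels can give the same
distribution, so inference requires knowing which changes of the kernel
the data can detect.

For the full DPP, the distribution determines a symmetric kernel up to
conjugation by a diagonal sign matrix~\cite[Theorem~4.1]{Kul12}. The
null space of its Fisher information was found by Brunel, Moitra,
Rigollet and Urschel~\cite[Theorems~7 and~8]{BMRU17}, through the
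condition that $\tr(L_A^{-1}H_A)$ is independent of the subset $A$.
For the $k$-DPP, Hino and Yano~\cite[Theorem~2]{HY26} obtained the
corresponding condition and a lower bound on the dimension of the null
space. Theirs is the only earlier proof of this theorem that we know.
It is elementary: it writes the score as a centered trace, and then
compares the rank--nullity formulas of two linear maps.

Here we work with the odds between subsets instead. The ideas involved
are standard. Odds against a reference outcome are the usual coordinates
for a categorical distribution~\cite{Agr02}, and comparing the number of
parameters with the number of free probabilities is the classical order
condition for identification. Gouri\'eroux and
Lu~\cite[Sections~3.1 and~3.2]{GL26} use both for nonsymmetric full
DPPs, with the empty set as reference. The empty set has the same role
in the proof of~\cite[Theorem~8]{BMRU17}, and a reference item is used
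for diagonal $k$-DPPs in~\cite[Proposition~1]{HY26}.

This note contains the following.
\begin{enumerate}
\item \emph{A shorter proof of the dimension theorem.}
Both assertions of~\cite[Theorem~2]{HY26} are read off from one identity,
under the original hypotheses. We need neither the derivative of the
normalizing constant nor the exact rank of any map.

\item \emph{Two complements.}
An example shows that the bound is attained. An appendix shows that, at
almost every kernel, the directions counted by the theorem are tangent
to a family of kernels with exactly the same distribution. The main
proof uses neither of these.
\end{enumerate}

% =====================================================================
\section{Odds of $k$-DPPs}
% =====================================================================

Fix $1\le k\le N$, and let $\mathcal X_k$ be the family of $k$-element
subsets of $\{1,\ldots,N\}$. Write $\Sym(N)$ for the space of real
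symmetric $N\times N$ matrices and $\Sym^{++}(N)$ for the open cone of
positive definite ones. The principal submatrix of $L$ indexed by $A$
is denoted by $L_A$. For $L\in\Sym^{++}(N)$, the $k$-DPP is
\[
P^k_L(A)=\frac{\det(L_A)}{Z_k(L)}\quad(A\in\mathcal X_k),
\qquad
Z_k(L):=\sum_{S\in\mathcal X_k}\det(L_S).
\]
All principal minors of $L$ are positive. Hence the condition $Z_k(L)>0$
imposed in~\cite{HY26} is automatic, and each $P^k_L(A)$ is a positive
smooth function of $L$. The odds of $A$ against $B$ are
\begin{equation}
\frac{P^k_L(A)}{P^k_L(B)}=\frac{\det(L_A)}{\det(L_B)},
\qquad A,B\in\mathcal X_k.
\label{eq:odds}
\end{equation}
To differentiate them we use Jacobi's formula: for $H\in\Sym(N)$,
\begin{equation}
\frac{d}{dt}\log\det(L_A+tH_A)\Big|_{t=0}=\tr(L_A^{-1}H_A).
\label{eq:jacobi}
\end{equation}
It follows by factoring out $\det(L_A)$ and expanding
$\det(I_k+tX)=1+t\tr(X)+O(t^2)$.

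% =====================================================================
\section{Non-identifiable directions}
% =====================================================================

The score in the direction $H\in\Sym(N)$ is
\[
\mathcal S_H(A;L):=\frac{d}{dt}\log P^k_{L+tH}(A)\Big|_{t=0}.
\]
As in~\cite{HY26}, we call $H$ a non-identifiable direction if
$\mathcal S_H(A;L)=0$ for all $A\in\mathcal X_k$. Let $V(L)$ be the set
of these directions.

\begin{theorem}[The dimension theorem of Hino and Yano]
\label{thm:main}
Let $L\in\Sym^{++}(N)$. A matrix $H\in\Sym(N)$ belongs to $V(L)$ if and
only if $\tr(L_A^{-1}H_A)$ has the same value for all
$A\in\mathcal X_k$. Moreover,
\begin{equation}
\dim V(L)\;\ge\;\frac{N(N+1)}2-\binom Nk+1.
\label{eq:bound}
\end{equation}
Thus, when $\binom Nk<N(N+1)/2$, the dimension of $V(L)$ is at least two
and exceeds that of the scale cone $\{cL:c>0\}$.
\end{theorem}

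\begin{proof}
Fix $B\in\mathcal X_k$. By \eqref{eq:jacobi}, the logarithmic derivative
of \eqref{eq:odds} in the direction $H$ is
\begin{equation}
\mathcal S_H(A;L)-\mathcal S_H(B;L)
=\tr(L_A^{-1}H_A)-\tr(L_B^{-1}H_B).
\label{eq:key}
\end{equation}
So the traces are all equal exactly when the scores are all equal.
A common value of the scores must be zero, because probabilities that
sum to one cannot all have positive derivatives or all have negative
derivatives. This proves the first assertion.

Consequently $V(L)$ is the solution space of the $\binom Nk-1$
homogeneous linear equations
\[
\tr(L_A^{-1}H_A)=\tr(L_B^{-1}H_B),
\qquad A\in\mathcal X_k\setminus\{B\},
\]
in the $N(N+1)/2$ unknowns $H_{ij}$, $i\le j$. Each equation lowers the
dimension by at most one, which gives \eqref{eq:bound}.
\end{proof}

\begin{remark}[Comparison with the original proof]
The proof in~\cite{HY26} first evaluates the derivative of $\log Z_k$ as
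an expectation under $P^k_L$. It then applies rank--nullity to the map
$\Phi(H)=(\tr(L_A^{-1}H_A))_{A\in\mathcal X_k}$, applies it again to the
restriction of $\Phi$ to $V(L)$, and matches the two kernels. The term
$+1$ in \eqref{eq:bound} enters as the rank of the restriction. That
this rank is one is a further fact, stated there without proof; it holds
because $\Phi(L)=(k,\ldots,k)$.

Above, $Z_k$ cancels before anything is differentiated, and one count of
equations replaces the comparison of the two maps. The term $+1$ appears
because $B$ need not be compared with itself. In particular, the scale
direction $H=L$ is never used. If $H$ is confined to any subspace
$W\subseteq\Sym(N)$, for instance by fixing the trace or the diagonal of
the kernel, the same proof gives
$\dim(V(L)\cap W)\ge\dim W-\binom Nk+1$.
\end{remark}

\begin{example}[Equality in the bound]
Let $k=2$, and suppose that no entry of $L\in\Sym^{++}(N)$ is zero.
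The traces in Theorem~\ref{thm:main} all equal $c$ precisely when
\[
L_{jj}H_{ii}+L_{ii}H_{jj}-2L_{ij}H_{ij}
=c\,(L_{ii}L_{jj}-L_{ij}^2),\qquad i<j.
\]
Every choice of $c,H_{11},\ldots,H_{NN}$ extends to a unique solution
$H$, and $H$ in turn determines these $N+1$ numbers. Hence
$\dim V(L)=N+1$, which is the right-hand side of \eqref{eq:bound}.
\end{example}

% =====================================================================
\section{Conclusion}
% =====================================================================

We have derived the dimension theorem for $k$-DPPs from the odds
\eqref{eq:odds}. A direction has zero score exactly when it leaves the
$\binom Nk-1$ odds against a fixed subset unchanged to first order.
Jacobi's formula turns this statement into the trace criterion, and the
number of odds gives the dimension bound.

When $\binom Nk>N(N+1)/2$, there are at least as many equations as
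unknowns and the count gives no information. Finding $\dim V(L)$ in that
range requires the linear dependencies among the equations, which we
have not studied here.

\begin{thebibliography}{9}

\bibitem{KT12}
A.~Kulesza and B.~Taskar.
Determinantal point processes for machine learning.
\emph{Foundations and Trends in Machine Learning} \textbf{5} (2012),
123--286.

\bibitem{KT11}
A.~Kulesza and B.~Taskar.
$k$-DPPs: fixed-size determinantal point processes.
In \emph{Proceedings of the 28th International Conference on Machine
Learning}, 2011.

\bibitem{Kul12}
A.~Kulesza.
\emph{Learning with Determinantal Point Processes}.
PhD thesis, University of Pennsylvania, 2012.

\bibitem{BMRU17}
V.-E.~Brunel, A.~Moitra, P.~Rigollet and J.~Urschel.
Maximum likelihood estimation of determinantal point processes.
arXiv:1701.06501, 2017.

\bibitem{HY26}
H.~Hino and K.~Yano.
From DPPs to $k$-DPPs: identifiability analysis via spectral
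decomposition.
arXiv:2605.25526, 2026.

\bibitem{Agr02}
A.~Agresti.
\emph{Categorical Data Analysis}, 2nd edition. Wiley, 2002.

\bibitem{GL26}
C.~Gouri\'eroux and Y.~Lu.
Identification and estimation of nonsymmetric determinantal point
processes.
arXiv:2610.14520, 2026.

\bibitem{Rot71}
T.~J.~Rothenberg.
Identification in parametric models.
\emph{Econometrica} \textbf{39} (1971), 577--591.

\end{thebibliography}

% =====================================================================
\appendix
% =====================================================================

\section{Equivalent kernels via log-odds}

Theorem~\ref{thm:main} is a first-order statement. The odds also
describe the fiber
\[
\mathcal F(L):=\{M\in\Sym^{++}(N):P^k_M=P^k_L\}.
\]
The transformations in~\cite[Theorem~1]{HY26} send $L$ to the kernels
$cDLD$, where $c>0$ and $D$ is a diagonal matrix with diagonal entries
$\pm1$. As observed there, they multiply every principal minor of order
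$k$ by $c^k$, so these kernels lie in $\mathcal F(L)$. The classical
constant-rank argument (see~\cite{Rot71}, and~\cite{GL26} for
nonsymmetric DPPs) shows that the fiber is typically larger when
$\binom Nk<N(N+1)/2$.

\begin{proposition}[Fibers at almost every kernel]
For all $L$ in an open subset of $\Sym^{++}(N)$ of full Lebesgue measure,
$\mathcal F(L)$ is, near $L$, a smooth submanifold with tangent space
$V(L)$ at $L$. If $\binom Nk<N(N+1)/2$, every neighborhood of such an
$L$ contains kernels in $\mathcal F(L)$ that are not of the form $cDLD$.
\end{proposition}

\begin{proof}
Fix $B\in\mathcal X_k$ and define on $\Sym^{++}(N)$ the map
\[
F(M):=\bigl(\log\det(M_A)-\log\det(M_B)\bigr)_{A\in\mathcal X_k\setminus\{B\}}.
\]
A positive probability vector is determined by its odds against $B$, so
$\mathcal F(L)=F^{-1}(F(L))$. By \eqref{eq:jacobi} and
Theorem~\ref{thm:main}, $\ker dF_L=V(L)$.

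The entries of $dF_L$ are rational functions of $L$. If $r$ is the
largest rank of $dF_L$ on $\Sym^{++}(N)$, then some minor of order $r$
is a nonzero rational function (the empty minor being one). The set
where the rank equals $r$ is therefore open and of full measure. On this
set we apply the constant rank theorem: each level set of a smooth map
of constant rank is a submanifold, whose tangent space is the kernel of
the differential. This gives the first assertion.

If $\binom Nk<N(N+1)/2$, this submanifold has dimension at least two by
\eqref{eq:bound}. The kernels $cDLD$ form finitely many rays, which
cannot cover any nonempty open part of it.
\end{proof}

\end{document}
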